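# The Hidden Ridge Penalty in Cholesky-Based Variational Inference of Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for Gaussian graphical models becomes cheap when the shrinkage prior is placed on the precision matrix but the approximation factorizes over its LDL decomposition, as in BISN (Yu et al., 2020). We determine the statistical price of this mismatch. With $p$ variables and $n\gtrsim p$ samples, the variational mean has worst-case squared Frobenius risk at least of order $p^3/n^2$, even if every node has a single neighbor. Consistency therefore requires $n\gg p^{3/2}$ instead of the usual $n\gg p\log p$. The bound holds for every ordering of the variables, every continuous i.i.d. prior and every variational family with independent Cholesky columns, provided that the method can fit the empty graph. It covers the BISN objective and Wishart approximations. For a Gaussian spike-and-slab prior, we show that the bound is sharp and identify its cause: the evidence lower bound contains the penalty $\sum_k(p-k)\log\|L_k\|$ on the columns of $L$. The estimated columns consequently approach ridge regression coefficients that depend on the ordering. Canceling this penalty costs $\mathcal O(p^2)$ operations per gradient and restores the sparse rate for every graph and ordering.

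**Keywords:** Gaussian Graphical Models, Variational Bayes, LDL Decomposition, Shrinkage Priors, Implicit Regularization, Lower Bounds.

## 1. Introduction

Sparse Gaussian graphical models describe dependence among genes, stocks or brain regions, often with thousands of variables and no more samples than variables. Posterior sampling is expensive at this scale. BISN (Yu et al., 2020) avoids it by writing the precision matrix as $K=LDL^T$ and fitting independent variational factors to the entries of $L$ and $D$. Positive definiteness is then automatic, and no matrix has to be inverted. The horseshoe prior remains on the entries of $K$, so the prior does not depend on the ordering of the variables.

The prior and the approximation are thus products in *different* coordinates. We ask whether this changes what is estimated. Related work falls into three groups.

The first group studies sparse estimators without a variational approximation. For a well-conditioned matrix with $s$ edges, the squared Frobenius rate $(p+s)\log p/n$ is attained by penalized likelihood (Rothman et al., 2008) and by exact posteriors (Banerjee and Ghosal, 2015). Sagar et al. (2024) prove it for an eigenvalue-truncated graphical horseshoe with a small global scale, when $p=n^\beta$, $\beta<1$, and the rate tends to zero.

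The second group transfers such guarantees to variational posteriors. There are results in fixed dimension (Wang and Blei, 2019), under general conditions (Alquier and Ridgway, 2020; Zhang and Gao, 2020), for sparse regression (Bai et al., 2020; Ray and Szabó, 2022), and for nodewise graph estimation (Atchadé and Bhattacharyya, 2018). The general conditions ask for a variational law near the truth with small Kullback–Leibler (KL) divergence from the prior. We show that in LDL coordinates this divergence is at least of order $p^2$, even for graphs of degree one.

The third group studies the bias of mean-field methods. Failures are known in proportional regimes where the exact posterior does not contract either (Ghorbani et al., 2019; Qiu, 2023), and for wide neural networks (Coker et al., 2022). The closest mechanism to ours appears in variational autoencoders, where a diagonal variational covariance penalizes non-orthogonal columns of the decoder Jacobian (Kumar and Poole, 2020; Reizinger et al., 2022). Our penalty is an instance of that idea, with the spike of the prior in place of the decoder noise. Those works do not give estimation rates or bounds that are uniform over priors.

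Table 1: Worst-case squared Frobenius error for $\mathcal O(p)$ edges, when $n\ge p$ and $n$ is polynomial in $p$.

| Method | Error | Consistency |
|---|---|---|
| Exact posterior (Sagar et al., 2024, under their conditions) | $\lesssim p\log p/n$ | if $n\gg p\log p$ |
| Independent Cholesky columns (Theorem 1) | $\gtrsim p^3/n^2$ | only if $n\gg p^{3/2}$ |
| LDL mean field, spike and slab (Theorem 2) | $\lesssim p\log p/n+p^3/n^2$ | if $n\gg p^{3/2}$ |
| The same, corrected (Theorem 2) | $\lesssim p\log p/n$ | if $n\gg p\log p$ |

Our contributions, compared with the known rate in Table 1, are as follows:

1. We prove a risk lower bound for a large class of priors and variational families, including the BISN objective as published.
2. For a spike-and-slab prior, we obtain the responsible penalty in closed form and a matching upper bound.
3. For the same prior, we give an $\mathcal O(p^2)$ correction and identify the limit of the uncorrected estimator.

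Section 2 sets up the objectives. Section 3 gives the lower bound, and Section 4 studies the penalty. Section 5 compares the theory with published experiments, and Section 6 concludes.

## 2. Variational Formulation of Gaussian Graphical Models

We observe $n\ge8$ independent samples from $\mathcal N(0,\Sigma)$ with empirical covariance $S$. The true precision matrix is $K^0=\Sigma^{-1}=L^0D^0L^{0T}$. The log-likelihood and the entropy loss are

$$\ell_S(K)=\tfrac n2\big(\log\det K-\langle S,K\rangle\big),\qquad \mathcal E_\Sigma(K)=\langle\Sigma,K\rangle-\log\det(\Sigma K)-p .$$

In $K=LDL^T$, the matrix $L$ is unit lower triangular with columns $L_k$, and $D$ is diagonal with pivots $D_k$. The index $e$ runs over the $m=p(p-1)/2$ pairs $(j,k)$ with $j>k$. We write $h$ for differential entropy and $\mathrm{TV}$ for total variation distance.

### 2.1. Column-Independent Laws

We consider laws $q$ of $K$ with a density, finite second moments, and finite $h(D_k)$ and $\mathbb E_q\log D_k$. Put $\bar K=\mathbb E_qK$ and $u_e=\mathbb E_qK_e^2$.

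We call $q$ *column independent* if the pairs $(D_k,L_k)$, $k=1,\dots,p$, are independent. Dependence within a column is unrestricted. One example is the *BISN family*, in which all $L_{jk}\sim\mathcal N(M_{jk},V_{jk})$ and all Gamma-distributed $D_k$ are independent. By the Bartlett decomposition, the Wishart laws used by Yu et al. (2019) are another. In particular, the exact posterior under a flat prior is column independent.

List the lower triangle of $K$ column by column, including the diagonal. Let $q_e$ be the conditional law of $K_e$ given the preceding entries. We have

$$K_{jk}=D_kL_{jk}+Z_{jk},\qquad Z_{jk}=\sum_{i<k}D_iL_{ji}L_{ki}\qquad(j\ge k).\tag{1}$$

Hence each initial segment of the list carries the same information as the corresponding segment of $(D_1,L_{21},\dots,L_{p1},D_2,\dots)$. For column-independent $q$, the chain rule gives $h(K)=H(q)+\sum_e\mathbb E_qh(q_e)$, where $H(q)=\sum_kh(D_k)$.

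As in BISN, the prior on the diagonal of $K$ is flat. After the auxiliary factors are optimized, the evidence lower bound (ELBO) is, up to a constant,

$$\mathcal L(q;S)=\mathbb E_q\ell_S(K)+H(q)-P(q),\tag{2}$$

where $P$ does not depend on the data. A *scheme* is a family $\mathcal Q$ of column-independent laws together with a functional $P$.

The loss also separates over columns. With $f(x)=x-\log x-1\ge0$,

$$\begin{aligned}\mathcal E_\Sigma(K)&=\sum_k\Big[f(D_kL_k^T\Sigma L_k)+\log(D^0_kL_k^T\Sigma L_k)\Big],\\ D^0_kL_k^T\Sigma L_k&=1+D_k^0(L_k-L_k^0)^T\Sigma(L_k-L_k^0).\end{aligned}\tag{3}$$

The second identity holds because $\Sigma L^0$ is upper triangular with diagonal entries $1/D_k^0$.

### 2.2. Three Schemes

**Scheme 1 (BISN).** The prior is $K_e\sim\mathcal N(0,1/(\omega\lambda_e))$ with $p(\lambda_e)\propto\lambda_e^{-1/2}(1+\lambda_e)^{-1}$ and $p(\omega)\propto1/\omega$. Each $\lambda_e$ has its own variational factor, and $\omega$ has a Gamma factor of fixed shape. Appendix A shows that

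$$P(q)=\sum_e\mathbb E_q\mathrm{KL}\big(q_e\|\mathcal N(0,u_e)\big)+\inf_{w>0}\sum_e\big[\chi(\log(wu_e))-\min\chi\big],\tag{4}$$

where $\chi(x)=-x/2-\log\int_0^\infty \exp(-\lambda e^x)(1+\lambda)^{-1}d\lambda$.

**Scheme 2 (any continuous prior).** The $K_e$ are i.i.d. with a density $\pi$, which may depend on $n$ and $p$. Then

$$P(q)=\sum_e\mathbb E_q\mathrm{KL}(q_e\|\pi).\tag{5}$$

A hyperparameter of $\pi$ may be optimized, or given a proper prior and its own variational factor. In those cases $P$ is the corresponding infimum.

**Scheme 3 (spike and slab).** The prior is $(1-\theta)\mathcal N(0,\nu^2)+\theta\mathcal N(0,1)$, of the type used by Wang (2015). Each mixture indicator has its own factor. Optimizing these factors gives

$$P(q)=\sum_e\Big[\tfrac12\log2\pi-\mathbb E_qh(q_e)-\log\Big(\tfrac{1-\theta}{\nu}e^{-u_e/2\nu^2}+\theta e^{-u_e/2}\Big)\Big].\tag{6}$$

## 3. Lower Bound on the Risk

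We use only two properties of a scheme. The first is that, for some $c_0>0$ and all $q\in\mathcal Q$,

$$P(q)\ge c_0\inf_\pi\sum_e\mathbb E_q\mathrm{TV}^2(q_e,\pi),\tag{7}$$

where the infimum is over all densities on $\mathbb R$. The second is that the scheme can fit the empty graph. By this we mean that

$$\Delta=\ell_I(I)-\sup_{q\in\mathcal Q}\mathcal L(q;I)=\inf_{q\in\mathcal Q}\big[\tfrac n2\mathbb E_q\mathcal E_I(K)-H(q)+P(q)\big]\tag{8}$$

is small compared with $p^2$.

**Proposition 1** *Schemes 1–3 satisfy (7) with an absolute constant. If $p\to\infty$ and $\log n=o(p)$, then $\Delta\le o(p^2)$ in each of the following cases.*

*(a) Scheme 1, when $\mathcal Q$ contains the BISN family or the Wishart family.*

*(b) Scheme 2, when $\mathcal Q$ contains all fully factorized laws of $(L,D)$ and $\pi=\nu^{-1}g(\cdot/\nu)$ for a fixed normal scale mixture $g$, such as the horseshoe, Laplace or Student density. The scale $\nu$ may be fixed at $o((n+p)^{-1/2})$, optimized, or given a half-Cauchy prior.*

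*(c) Scheme 3, with the settings of Section 4.*

**Proof** See Appendix A. ■

The obstruction comes from (1). If $L_{lk}\ne0$, every fluctuation of $K_{jk}$ is copied into $K_{jl}$, for all $j>l$. Later columns cannot cancel the copy, because they are independent of column $k$. A narrower spike does not help, since it shrinks the copy and the prior's tolerance by the same factor. The next result makes this uniform over priors.

**Proposition 2** *For every column-independent $q$, every density $\pi$, and every perfect matching of $\{1,\dots,p\}$ with edges written as $k<l$,*

$$\sum_e\mathbb E_q\mathrm{TV}^2(q_e,\pi)\ge10^{-4}\sum_{\text{edges}}(p-l)\,\mathbb E_q\min(1,L_{lk}^2).$$

**Proof** See Appendix B. ■

A typical edge of fixed strength therefore costs order $p$ in the ELBO, whereas a sparse prior is designed to charge order $\log p$. To turn this cost into a bias, we follow the maximal ELBO along a path of true models.

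**Theorem 1** *There are positive constants $c,c_1,p_0$, depending only on $c_0$, with the following property. Let $p\ge p_0$ be even, let $J$ be the adjacency matrix of any perfect matching, and put $\Sigma_a=I+aJ$. Suppose that a scheme satisfies (7) and $\Delta<cp^2$. Let $\hat q\in\mathcal Q$ be a measurable function of $S$ that maximizes $\mathcal L(\cdot;S)$ to within $\tau\le cp^3/(n+p)$, and let $\bar K$ be its mean.*

*(a) If $n\ge c_1p$, then*

$$\sup_{0\le a\le1/2}\mathbb E_{\Sigma_a}\|\bar K-\Sigma_a^{-1}\|_F^2\ge c\,\frac{p^3}{n^2}.$$

*(b) If $n<c_1p$, then $\mathbb E_\Sigma\mathbb E_{\hat q}\,\mathcal E_\Sigma(K)\ge cp$ for $\Sigma=\Sigma_{1/2}$.*

**Proof** See Appendix C. ■

Since the matching is arbitrary, no ordering avoids the bound, even one chosen with knowledge of the graph. A matching produces no Cholesky fill-in, so fill-in is not the cause. In case (b), the loss has the same order as that of ignoring the data and reporting $I$.

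## 4. The Hidden Ridge Penalty

We now take Scheme 3 with $\nu=(np)^{-2}$ and $\theta=(np)^{-A}$ for a constant $A\ge8$. Write $\kappa=A\log(np)$. For $q$ in the BISN family, let $M=\mathbb E_qL$, $d_k=\mathbb E_qD_k$, and $\hat K=M\operatorname{diag}(d)M^T$. Then $\bar K-\hat K$ is diagonal and nonnegative.

For a constant $B\ge2$, let $\mathcal Q_B$ consist of the BISN laws with $\bar K\preceq BI$ and all $d_k\ge1/B$. This restriction plays the role of the eigenvalue truncation in Sagar et al. (2024). Define

$$\Psi(K)=\sum_{k=1}^p(p-k)\log\|L_k\|.$$

### 4.1. Closed Form of the Penalty

The ELBO is bounded on both sides by the log-likelihood minus $\Psi$, up to a logarithmic charge per node and edge.

**Proposition 3** *The following hold for large $p$, with $C$ depending only on $B$.*

*(a) Let $K\preceq(B/2)I$ have $s$ edges and pivots at least $1/B$, and let $\max_jS_{jj}\le B$. Some $q\in\mathcal Q_B$ has $\hat K=K$ and*

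$$\mathcal L(q;S)\ge\ell_S(K)-\Psi(K)-C(p+s)\kappa .$$

*(b) For every $q\in\mathcal Q_B$, with $\Omega=\{e:u_e>2\kappa\nu^2\}$,*

$$\mathcal L(q;S)\le\ell_S(\hat K)-\Psi(\hat K)-\frac\kappa2|\Omega|-\sum_{e\notin\Omega}\frac{\hat K_e^2}{2\nu^2}-\frac n2\langle S,\bar K-\hat K\rangle+Cp .$$

**Proof** See Appendix D. ■

### 4.2. Sharp Rate and Correction

Proposition 3 suggests maximizing $\mathcal L(q;S)+\Psi(\hat K)$. This is in the spirit of TAP corrections to the mean-field free energy (Fan et al., 2021). The extra gradient in column $k$ is $(p-k)M_k/\|M_k\|^2$, so it costs $\mathcal O(p^2)$ operations in total.

**Theorem 2** *Let $K^0$ have $s$ edges and eigenvalues in $[1/b,b]$. Suppose that $B\ge2b$, and that $A$, $p$ and $n/\log(np)$ exceed constants depending only on $B$. If $\hat q$ maximizes $\mathcal L$ over $\mathcal Q_B$ to within $1$, then*

$$\mathbb E\|\bar K-K^0\|_F^2\le C_{A,B}\Big[\frac{(p+s)\log(np)}n+\frac{p^3}{n^2}\Big].$$

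*If $\hat q$ instead maximizes $\mathcal L+\Psi(\hat K)$ to within $1$, the bound holds without the term $p^3/n^2$.*

**Proof** See Appendix E. ■

Take $b\ge2$ and $s\le p$. By Theorems 1 and 2, the worst-case risk of the uncorrected scheme is exactly of order $p^3/n^2$ throughout $p\le n\le p^2/\log p$. The corrected bound holds for every ordering and any amount of fill-in, and it allows $p\gg n$.

### 4.3. Limit of the Uncorrected Estimator

For $\rho\ge0$, let $L_k^\rho$ minimize $w^T(\Sigma+\rho I)w$ over vectors with $w_k=1$ and $w_j=0$ for $j<k$. Its free entries are the negated population *ridge regression* coefficients of $x_k$ on $x_{k+1},\dots,x_p$. At $\rho=0$ it is the true column $L_k^0$.

**Theorem 3** *Let $K^0$ have eigenvalues in $[1/b,b]$ and maximum degree at most $b$. Let $p\to\infty$ with $n/\log p\to\infty$, and let $\hat q$ maximize $\mathcal L$ over $\mathcal Q_B$ to within $1$. Put*

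$$\rho_k=\frac{p-k}n\cdot\frac{M_k^T\Sigma M_k}{\|M_k\|^2}\in\Big[\frac{p-k}{bn},\frac{b(p-k)}n\Big].$$

*Fix $\epsilon>0$, $B\ge B_0(b,\epsilon)$ and $A\ge A_0(b,B,\epsilon)$. With probability tending to one, all but $\epsilon p$ columns satisfy*

$$\|M_k-L_k^{\rho_k}\|\le\epsilon,\qquad|d_kM_k^T\Sigma M_k-1|\le\epsilon .$$

**Proof** See Appendix F. ■

Three cases illustrate the limit.

- **Dependence on the ordering.** For a matching with correlation $a$, the true entry $L^0_{lk}=-a$ is replaced by $-a/(1+\rho_k)$. Identical edges are shrunk by different amounts according to their position.
- **Spurious edges.** For disjoint chains $k-l-j$ with $k<l<j$, unit variances and neighbor correlation $a$, entry $j$ of $L_k^\rho$ is $-\rho a^2/((1+\rho)^2-a^2)$. When $n\asymp p$, the limit thus joins conditionally independent variables.
- **Collapse.** We have $\|L_k^\rho-\mathbf e_k\|\le b/\rho$, where $\mathbf e_k$ is the $k$th unit vector. When $p/n\to\infty$, almost all limiting columns approach those of the empty graph.

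## 5. Comparison with Published Experiments

Yu et al. (2020, Table 3) simulate graphs with about $4.7p$ edges and $n=4p$. In this design, the sparse rate makes the squared error per variable decay like $\log(np)/n$, whereas $p^3/n^2$ makes it constant. Table 2 shows their three largest cases, all with reported recall 1.00. We read their MSE as an average over the $p^2$ entries.

Table 2: Error of BISN reported by Yu et al. (2020).

| $p$ | 1000 | 2000 | 5000 |
|---|---|---|---|
| Reported MSE | 5.66e-4 | 2.77e-4 | 1.04e-4 |
| Error per variable, $p\cdot$MSE | 0.57 | 0.55 | 0.52 |
| $\log(np)/n$ | 3.8e-3 | 2.1e-3 | 0.9e-3 |

The error per variable is nearly constant while the sparse rate falls fourfold. A ridge-type term is also visible in their gradient (31), namely $-[M_L(M_D\circ M_D+V_D)]\circ(\Lambda V_L)$. These observations agree with our results, but they are not a controlled test.

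## 6. Conclusion and Future Work

Combining independent Cholesky columns with a continuous shrinkage prior on $K$ incurs a worst-case squared error of at least order $p^3/n^2$ when $n\gtrsim p$. For a Gaussian spike and slab, this error is caused by an explicit ridge penalty that can be canceled cheaply.

The lower bound covers the horseshoe objective of BISN, but we prove the upper bound, the correction and the limit only for Scheme 3. All results concern near-global maximizers, and other stationary points remain to be studied. Priors with an atom at zero are not covered.

## Appendix A. Derivation of (4) and Proof of Proposition 1

We repeatedly use two facts about a Gamma variable $D$ with mean $d$ and shape $\alpha\ge2$. First, $\mathbb E\log D\ge\log d-1/\alpha$. Second, its density is at most $\sqrt\alpha/d$, so $h(D)\ge\log(d/\sqrt\alpha)$.

**Derivation of (4).** In the BISN objective, the entropy of $(L,D)$ and the Jacobian term add up to $h(K)$. Put $w=\mathbb E\omega/2$. Since the shape of $q(\omega)$ is fixed, both $\mathbb E\log\omega-\log w$ and $h(\omega)-\mathbb E\log\omega$ are constants. Optimizing $q(\lambda_e)$ contributes, up to a constant,

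$$\tfrac12\log w+\log\int_0^\infty\frac{e^{-wu_e\lambda}}{1+\lambda}d\lambda=-\chi(\log(wu_e))-\tfrac12\log u_e .$$

Now (4) follows from $\mathbb E_q\mathrm{KL}(q_e\|\mathcal N(0,u_e))=\frac12+\frac12\log(2\pi u_e)-\mathbb E_qh(q_e)$.

**Condition (7).** For Scheme 2 this is Pinsker's inequality. By convexity of log-sum-exp, (6) is at least (5) for the mixture density, which settles Scheme 3.

For Scheme 1, $\chi'(x)=\mathbb Et-1/2$, where $t>0$ has density proportional to $e^{-t}/(e^x+t)$. Thus

$$\chi''(x)=\operatorname{Cov}\big(t,-e^x/(e^x+t)\big)>0,$$

and $\chi'$ increases from $-1/2$ to $1/2$. Hence $\chi$ has a unique minimizer $x_*$, and $\chi(x)-\min\chi\ge c\min(1,(x-x_*)^2)$. Also,

$$\mathrm{TV}(\mathcal N(0,u),\mathcal N(0,v))\le\min(1,|\log(u/v)|).$$

Pinsker's inequality and the triangle inequality give (7), with $\pi=\mathcal N(0,e^{x_*}/w)$.

**Case (a).** In the BISN family take $M=I$, $V_{jk}=v$, and $D_k$ of mean one and shape $\alpha=np$. Then $u_{jk}=(1+1/\alpha)v(1+(k-1)v)$. As $v\to0$, the infimum in (4) tends to zero and each KL term is eventually at most $2/\alpha$. Also $\frac n2\mathbb E_q\mathcal E_I\le1$ eventually, and $-H\le\frac p2\log\alpha$. So $\Delta\le Cp\log(np)$.

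In the Wishart family take $r=np^3$ degrees of freedom and mean $I$. Then $u_e=1/r$, the variable $rD_k$ is chi-squared with $r-k+1$ degrees of freedom, and $q_{jk}$ is Gaussian with variance $D_k/r$. Therefore

$$P=-\tfrac12\sum_k(p-k)\mathbb E\log D_k,\qquad \mathbb E_q\mathcal E_I=-\sum_k\mathbb E\log D_k.$$

Since $-\mathbb E\log D_k\le Cp/r$ and $-H\le Cp\log r$, the same bound on $\Delta$ follows.

**Case (b).** Fix $\epsilon\in(0,1/2)$. Condition the mixing law of $g$ on a compact subset of $(0,\infty)$ of mass at least $1-\epsilon$. The resulting mixture satisfies $g_\epsilon\le g/(1-\epsilon)$. Put $\delta=1/(n+p)$, and take $\nu=\delta$ if the scale is learned.

Let the $L_{jk}/\nu$ be i.i.d. from $g_\epsilon$, and let the $D_k$ be independent and uniform on $[1,1+\delta]$. In (1), $\mathbb EZ_{jk}^2\le C_\epsilon p\nu^4$. Apply joint convexity of KL to the Gaussian components of $g_\epsilon$. For every prior scale in $[\nu,(1+\delta)\nu]$, this gives

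$$\mathbb E_q\mathrm{KL}(q_e\|\pi)\le-\log(1-\epsilon)+C\delta^2+C_\epsilon p\nu^2\le2\epsilon+o(1).$$

Conditioning a half-Cauchy prior on this interval costs $\mathcal O(\log(np))$. Moreover, $-H=p\log(n+p)$ and $n\mathbb E_q\mathcal E_I\le Cnp\delta^2+C_\epsilon np^2\nu^2$. These three quantities are $o(p^2)$, and $\epsilon$ was arbitrary.

**Case (c).** Apply Proposition 3(a) with $K=S=I$. ■

## Appendix B. Proof of Proposition 2

We start with a one-dimensional lemma. Write $\eta_t$ for a law $\eta$ translated by $t$.

**Lemma 1** *For any laws $\mu,\eta$, any density $\pi$, and any $a\in\mathbb R$,*

$$\mathrm{TV}^2(\mu,\pi)+\int\mathrm{TV}^2(\eta_{ax},\pi)\,\mu(dx)\ge10^{-4}\min(1,a^2).$$

**Proof** Denote the left side by $\epsilon^2$ and put $\beta=\min(1,|a|)$. We may assume $\epsilon<1/4$ and $\beta>0$. The function $T(t)=\mathrm{TV}(\pi,\pi_t)$ is even and subadditive. For independent $X,X'\sim\mu$, the triangle inequality through $\eta$ gives

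$$\mathbb E\,T(a(X-X'))=\mathbb E\,\mathrm{TV}(\pi_{-aX},\pi_{-aX'})\le2\epsilon.$$

The largest $\pi$-mass of an interval of length $r$ is attained and is continuous in $r$. Choose $r$ so that this mass equals $1/2$, and let $U$ attain it. If $|t|\ge r$, the intervals $U$, $U+t$ and $U-t$ overlap only in null sets. One of the last two has mass at most $1/4$, so $T(t)\ge1/4$.

Every interval of length $r$ has $\mu$-mass at most $1/2+\epsilon\le3/4$. Hence $|X-X'|>r/2$ with probability at least $1/4$. On that event, subadditivity over $\lceil2/\beta\rceil\le3/\beta$ steps gives $T(a(X-X'))\ge\beta/12$. Thus $\epsilon\ge\beta/96$. ■

Fix an edge $k<l$ and an index $j>l$. Let $\mathcal G$ be generated by the columns before $k$, together with $D_k$ and $L_{lk}$. Let $\mathcal H\supset\mathcal G$ be generated by the first $k$ columns. By (1),

$$K_{jl}=Z+L_{lk}K_{jk}+Y,\qquad Y=\sum_{k<i\le l}D_iL_{ji}L_{li},$$

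where $Z$ is $\mathcal G$-measurable and $Y$ is independent of $\mathcal H$.

Conditionally on $\mathcal G$, apply Lemma 1 with $a=L_{lk}$, with $\mu$ the law of $K_{jk}$, and with $\eta$ the law of $Z+Y$. Taking expectations gives

$$\mathbb E\,\mathrm{TV}^2\big(\mathrm{law}(K_{jk}|\mathcal G),\pi\big)+\mathbb E\,\mathrm{TV}^2\big(\mathrm{law}(K_{jl}|\mathcal H),\pi\big)\ge10^{-4}\,\mathbb E\min(1,L_{lk}^2).$$

The entries preceding $(j,k)$ determine $\mathcal G$, and those preceding $(j,l)$ determine $\mathcal H$. By Jensen's inequality, replacing the two conditional laws by $q_{jk}$ and $q_{jl}$ can only increase the left side. Sum over edges and $j>l$. No entry is counted twice, since the edges are disjoint. ■

## Appendix C. Proof of Theorem 1

Constants here depend only on $c_0$. From $h(D_k)\le1+\log\mathbb ED_k\le\bar K_{kk}$ and $\log x\le x/2$, we obtain

$$H(q)\le\operatorname{tr}\bar K,\qquad\mathcal E_\Sigma(K)\ge\tfrac12\langle\Sigma,K\rangle-p,\qquad\mathcal L(q;S)\le(\tfrac n4+1)\operatorname{tr}\bar K-P(q).\tag{9}$$

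Fix $q^\circ\in\mathcal Q$ for which the bracket in (8) is at most $cp^2$.

**The cost of a strong matching.** At least $p/5$ edges $k<l$ satisfy $p-l\ge p/4$. Let $X(q)$ be the sum of $q(|L_{lk}|\ge1/4)$ over these edges.

For $\Sigma=\Sigma_{1/2}$ we have $L^0_{lk}=-1/2$, $D_k^0=4/3$ and $\Sigma\succeq I/2$. So an edge with $|L_{lk}|<1/4$ contributes at least $\log(25/24)\ge1/25$ to (3). Together with Proposition 2 and (7), this gives, for some $c_2>0$,

$$P(q)\ge c_2pX(q),\qquad\mathbb E_q\mathcal E_{\Sigma_{1/2}}(K)\ge\frac{p/5-X(q)}{25}.\tag{10}$$

Set $c_1=c_2/100$.

**Part (b).** Let $\Sigma=\Sigma_{1/2}$. By (9), the mean $\bar K^\circ$ of $q^\circ$ satisfies $(n/4-1)\operatorname{tr}\bar K^\circ\le cp^2+np/2$. Since $n\ge8$,

$$\mathbb E\mathcal L(q^\circ;S)=\mathcal L(q^\circ;I)-\tfrac n4\langle J,\bar K^\circ\rangle\ge-3cp^2-\tfrac32np .$$

Suppose that $\mathbb E\mathbb E_{\hat q}\mathcal E_\Sigma\le p/500$. Then $\mathbb E\operatorname{tr}\bar K\le5p$ by (9). Near-optimality of $\hat q$ and the last bound in (9) give $\mathbb EP(\hat q)\le4np+4cp^2$.

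On the other hand, (10) gives $\mathbb EX(\hat q)\ge p/10$, and hence $\mathbb EP(\hat q)\ge c_2p^2/10$. These bounds contradict each other if $n<c_1p$ and $c\le c_2/100$.

**Part (a).** Let $n\ge c_1p$. Considering $X(q)\ge p/10$ and $X(q)<p/10$ in (10) gives $c_3>0$ such that

$$\tfrac n2\mathbb E_q\mathcal E_{\Sigma_{1/2}}(K)+P(q)\ge c_3p^2\quad\text{for all }q\in\mathcal Q.\tag{11}$$

Let $R^2$ be the supremum in the theorem, which we may assume finite. For $i=0,\dots,N$, put $\Sigma^{(i)}=\Sigma_{i/(2N)}$ and let $K^{(i)}$ be its inverse. Couple the data by

$$S^{(i)}=(\Sigma^{(i)})^{1/2}W(\Sigma^{(i)})^{1/2},$$

where $W$ is the empirical covariance of $n$ standard normal vectors. Since $\mathbb E\|W\|_F^2=p+p(p+1)/n\le Cp$ and all $\Sigma^{(i)}$ have spectrum in $[1/2,3/2]$,

$$\mathbb E\|S^{(i)}-S^{(i-1)}\|_F^2\le\frac{Cp}{N^2},\qquad\mathbb E\|S^{(N)}-\Sigma^{(N)}\|_F^2\le Cp,\qquad\mathcal E_{\Sigma^{(i)}}(K^{(i-1)})\le\frac{Cp}{N^2}.$$

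Let $q^{(i)}=\hat q(S^{(i)})$ have mean $\bar K^{(i)}$, and put $\mathcal L_i=\mathcal L(q^{(i)};S^{(i)})$. The ELBO is affine in $S$. Comparing $q^{(i)}$ with $q^{(i-1)}$ on the data $S^{(i)}$ therefore gives

$$\mathcal L_i\ge\mathcal L_{i-1}-\tau-\tfrac n2\langle S^{(i)}-S^{(i-1)},\bar K^{(i-1)}\rangle .$$

Also $\mathcal L_0\ge\mathcal L(q^\circ;S^{(0)})-\tau$. With (9), these inequalities show that each $\mathcal L_i$ is integrable.

Define $G_i=\mathbb E\mathcal L_i-\ell_{\Sigma^{(i)}}(K^{(i)})$. Then $G_0\ge-cp^2-\tau$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}G_i-G_{i-1}&\ge-\tau-\tfrac n2\mathbb E\langle S^{(i)}-S^{(i-1)},\bar K^{(i-1)}-K^{(i-1)}\rangle-\tfrac n2\mathcal E_{\Sigma^{(i)}}(K^{(i-1)})\\&\ge-\tau-Cn\sqrt p\,R/N-Cnp/N^2 .\end{aligned}$$

At the endpoint, (9) and (11) give

$$\begin{aligned}G_N&\le-c_3p^2+\mathbb E\operatorname{tr}\bar K^{(N)}-\tfrac n2\mathbb E\langle S^{(N)}-\Sigma^{(N)},\bar K^{(N)}-K^{(N)}\rangle\\&\le-c_3p^2+2p+Cn\sqrt p\,R .\end{aligned}$$

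Summing the increments yields

$$c_3p^2\le2p+cp^2+(N+1)\tau+Cnp/N+Cn\sqrt p\,R .$$

Choose $N=\lceil8Cn/(c_3p)\rceil$. For small $c$ and large $p$, the first four terms on the right total at most $c_3p^2/2$. Hence $R\ge c_3p^{3/2}/(2Cn)$. Decreasing $c$ completes the proof. ■

## Appendix D. Proof of Proposition 3

For $q\in\mathcal Q_B$ we have $\sum_kd_k(M_{jk}^2+V_{jk})\le B$ and $d_k\|M_k\|^2\le B$, where $V_{jk}=0$ for $j\le k$. Thus $d_k\le B$, $d_k^2V_{jk}\le B^2$, and all rows and columns of $M$ have norm at most $B$.

The law $q_{jk}$ is Gaussian with variance $D_k^2V_{jk}$. For $j\ne l$, independence gives

$$u_{jl}=\hat K_{jl}^2+\sum_k\Big[\operatorname{Var}(D_k)M_{jk}^2M_{lk}^2+\mathbb ED_k^2\,\big(V_{jk}M_{lk}^2+V_{lk}M_{jk}^2+V_{jk}V_{lk}\big)\Big].\tag{12}$$

**Part (a).** Let $M$ and $d$ be the LDL factors of $K$. Give each $D_k$ shape $\nu^{-2}$, and put $V_{jk}=\nu^2/(d_k^2\|M_k\|^2)$ for $j>k$. Then $\bar K-K\preceq Bp\nu^2I$, so $q\in\mathcal Q_B$. Summing (12) gives

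$$\sum_e(u_e-K_e^2)\le\nu^2(m+Cp).$$

For $e=(j,k)$, the first two terms in (6) total at most $-\frac12-\log\nu+\log\|M_k\|+\nu^2$. If $K_e=0$, keeping only the spike bounds the last term by $\log\nu+u_e/2\nu^2+2\theta$. Otherwise, keeping only the slab bounds it by $\kappa+C$. Hence $P(q)\le\Psi(K)+C(p+s\kappa)$.

The Gamma bounds in Appendix A give $H(q)\ge-Cp\kappa$ and $\mathbb E_q\ell_S\ge\ell_S(K)-C$. This proves (a).

**Part (b).** Put $x_e=u_e/2\nu^2$ and $y_{jk}=d_k^2V_{jk}/\nu^2$. The argument of the last logarithm in (6) is at most $\nu^{-1}(1+\nu)\exp(-\min(x_e,\kappa))$. Since $\mathbb E\log D_k\le\log d_k$ and $m\nu\le1$,

$$P(q)\ge\kappa|\Omega|+\sum_{e\notin\Omega}x_e-\tfrac12\sum_e(1+\log y_e)-1 .$$

Regard $\Omega$ as a set of unordered pairs, and let $r_{jk}=\sum_{l\ne j,\ \{j,l\}\notin\Omega}M_{lk}^2$. By (12),

$$P(q)\ge\kappa|\Omega|+\sum_{e\notin\Omega}\frac{\hat K_e^2}{2\nu^2}+\sum_{j>k}\tfrac12\big(y_{jk}r_{jk}-1-\log y_{jk}\big)-1 .$$

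If $\{j,k\}\notin\Omega$, then $r_{jk}\ge M_{kk}^2=1$. Minimizing over $y_{jk}$ shows that the last summand is at least

$$\tfrac12\log r_{jk}\ge\log\|M_k\|-\tfrac12(\|M_k\|^2-r_{jk}).$$

If $\{j,k\}\in\Omega$, then $y_{jk}\le B^2/\nu^2$ shows that it is at least $\log\|M_k\|-\log(1/\nu)-C$. The bound on the rows of $M$ gives

$$\sum_{j>k}(\|M_k\|^2-r_{jk})\le B^2(p+2|\Omega|).$$

Therefore

$$P(q)\ge\Psi(\hat K)+\big(\kappa-\log(1/\nu)-C\big)|\Omega|+\sum_{e\notin\Omega}\frac{\hat K_e^2}{2\nu^2}-Cp .$$

For large $p$, the coefficient of $|\Omega|$ is at least $\kappa/2$. Finally, $H(q)\le Bp$ and $\mathbb E_q\ell_S\le\ell_S(\hat K)-\frac n2\langle S,\bar K-\hat K\rangle$. ■

## Appendix E. Proof of Theorem 2

Constants here depend only on $B$. By Bernstein's inequality and a union bound, with probability at least $1-1/(np)$,

$$\max_{j,k}|S_{jk}-\Sigma_{jk}|\le t:=C\sqrt{\log(np)/n}\le1/(2b).$$

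We work on this event, on which $S_{jj}\in[1/(2b),B]$.

Let $K^*$ be any matrix allowed in Proposition 3(a), with $s^*$ edges. Separate the diagonal, the edges of $K^*$ and the set $\Omega$ from the other entries. The Cauchy–Schwarz and Young inequalities give

$$\begin{aligned}\tfrac n2|\langle S-\Sigma,\hat K-K^*\rangle|&\le nt\sqrt{p+s^*+|\Omega|}\,\|\hat K-K^*\|_F+nt\sum_{e\notin\Omega}|\hat K_e|\\&\le\frac\kappa2(p+s^*+|\Omega|)+\frac{Cn}A\|\hat K-K^*\|_F^2+\sum_{e\notin\Omega}\frac{\hat K_e^2}{2\nu^2}+1 .\end{aligned}$$

Combining this with near-optimality and both parts of Proposition 3 yields

$$\begin{aligned}&\tfrac n2\mathcal E_\Sigma(\hat K)+\Psi(\hat K)+\tfrac n{4b}\operatorname{tr}(\bar K-\hat K)\\&\qquad\le\tfrac n2\mathcal E_\Sigma(K^*)+\Psi(K^*)+C(p+s^*)\kappa+\tfrac{Cn}A\|\hat K-K^*\|_F^2 .\end{aligned}\tag{13}$$

For the corrected objective, (13) holds with both $\Psi$ terms deleted.

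Take $K^*=K^0$. Since $\hat K\preceq BI$, we have $\|\hat K-K^0\|_F^2\le C\mathcal E_\Sigma(\hat K)$. For large $A$, the last term of (13) is therefore at most $\frac n8\mathcal E_\Sigma(\hat K)$.

The columns of $M$ and $L^0$ are bounded, so (3) gives $\|M-L^0\|_F^2\le C\mathcal E_\Sigma(\hat K)$. Their norms are at least one, so

$$\Psi(K^0)-\Psi(\hat K)\le p^{3/2}\|M-L^0\|_F\le\tfrac n8\mathcal E_\Sigma(\hat K)+Cp^3/n .$$

It follows that

$$\mathcal E_\Sigma(\hat K)+\operatorname{tr}(\bar K-\hat K)\le C(p+s)\kappa/n+Cp^3/n^2,$$

and the last term is absent for the corrected objective. To conclude, note that $\|\bar K-\hat K\|_F^2\le B\operatorname{tr}(\bar K-\hat K)$, and that the complementary event contributes at most $B^2/n$ to the risk. ■

## Appendix F. Proof of Theorem 3

Put $\gamma_k=(p-k)/n$. On vectors with $w_k=1$ and $w_j=0$ for $j<k$, define

$$\phi_k(w)=\log w^T\Sigma w+\gamma_k\log\|w\|^2 .$$

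By (3),

$$\mathcal E_\Sigma(K)+\tfrac2n\Psi(K)=\sum_k\big[f(D_kL_k^T\Sigma L_k)+\phi_k(L_k)+\log D_k^0\big].\tag{14}$$

**Near-minimizers are near ridge vectors.** The function $\phi_k$ is coercive and so has a minimum. Given $w$, put $\xi=\phi_k(w)-\min\phi_k$ and $\rho=\gamma_kw^T\Sigma w/\|w\|^2$. Concavity of the logarithm and the definition of $L_k^\rho$ give

$$\xi\ge\phi_k(w)-\phi_k(L_k^\rho)\ge\frac{w^T(\Sigma+\rho I)w-(L_k^\rho)^T(\Sigma+\rho I)L_k^\rho}{w^T\Sigma w}\ge\frac{\|w-L_k^\rho\|^2}{b^2\|w\|^2}.$$

Since $\phi_k(w)\ge\log(\|w\|^2/b)$ and $\phi_k(\mathbf e_k)\le\log b$, we also have $\|w\|^2\le b^2e^\xi$. Thus

$$\|w-L_k^\rho\|^2\le b^4\xi e^\xi .\tag{15}$$

In particular, every minimizer of $\phi_k$ is a ridge vector of norm at most $b$.

**Ridge vectors are nearly local.** We use the polynomial approximation idea of Demko et al. (1984). Let $\Gamma$ be the principal submatrix of $(\Sigma+\rho I)/(1+\rho)$ on $\{k,\dots,p\}$. Its spectrum lies in $[1/b,b]$, and $L_k^\rho=\Gamma^{-1}\mathbf e_k/(\Gamma^{-1})_{kk}$.

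Fix $0<\eta\le1/(2b)$ and a polynomial $F$ within $\eta$ of $1/x$ on $[1/(2b),2b]$. Form $\Gamma'$ from $\Gamma$ by replacing $\Sigma$ with $F(K^0)$. In operator norm, $\|\Gamma'-\Gamma\|\le\eta$, and therefore $\|F(\Gamma')-\Gamma^{-1}\|\le3b^2\eta$.

The entries of $F(\Gamma')$ vanish between nodes at graph distance greater than $r=(\deg F)^2$. Hence the part of $L_k^\rho$ outside the radius-$r$ ball around $k$ has norm at most $3b^3\eta$, uniformly in $k$ and $\rho$.

**A sparse competitor.** Truncate a minimizer of $\phi_k$ to this ball, and call the result $w_k$. Truncation does not increase the norm, and $\log w^T\Sigma w$ is $2b$-Lipschitz on the admissible vectors. So $\phi_k(w_k)\le\min\phi_k+6b^4\eta$. Put

$$K^*=\sum_k\frac{w_kw_k^T}{w_k^T\Sigma w_k}.$$

Its pivots lie in $[b^{-3},b]$. Since the degree is bounded, its operator norm and its number of nonzeros per row are bounded in terms of $b$ and $\eta$ alone. Thus $K^*$ is allowed in Proposition 3(a) once $B$ is large enough.

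Apply (13) and (14), and use $\|\hat K-K^*\|_F^2\le B^2p$. With probability tending to one,

$$\frac1p\sum_k\Big[f(d_kM_k^T\Sigma M_k)+\phi_k(M_k)-\min\phi_k\Big]\le6b^4\eta+\frac{C_B}A+C_{B,\eta}\frac\kappa n .$$

Choose $\eta$, then $B$, then $A$, and recall that $\kappa/n\to0$. The right side can be made arbitrarily small. The summands are nonnegative, so Markov's inequality and (15) prove the theorem. ■
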